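# Tensor Methods with Steps of Fixed Relative Accuracy: An Arcsine Law and Acceleration without a Prox-Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained minimization of a convex function with Lipschitz $p$th derivative, $p\ge1$. The norm is accessible only through a black-box subsolver, whose answers have a fixed quality $\theta\in(0,1]$. For $p=1$ this means that a step secures the fraction $\theta^2$ of the best model decrease.

For Euclidean norms, we construct a method whose error after $k$ calls is $O(k^{-\nu})$, where
$$\nu=p+\frac{p+1}{\pi}\arcsin\theta .$$
It needs $\theta$, the Lipschitz constant and a bound on the initial distance. We prove a matching lower bound for linear-span methods in high dimension.

For any family of norms of unbounded dimension, and all but countably many $\theta$, we express the best exponent of such methods through the growth of basic sequences in the dual spaces. On the finite-dimensional subspaces of a Banach space, this exponent exceeds $p$ for every $\theta$ if and only if the space is superreflexive.

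## 1. Introduction

### 1.1. Motivation

An iteration of a tensor method minimizes a Taylor polynomial regularized by a power of the norm. This is usually done by an approximate subsolver. Doikov & Nesterov (2020) asked how accurate the subsolver must be, and gave decreasing tolerances that preserve the rates of the exact methods.

Their schemes are of two kinds. The basic ones, including the primal method with averaging, use the norm only through the subsolver and converge as $O(k^{-p})$. The accelerated one also uses a uniformly convex prox-function and its gradient.

This suggests a more general question. Suppose that the subsolver is our only access to the geometry, and that its relative accuracy never improves. It may be a nonlinear preconditioner, or an approximation algorithm for the steepest descent direction. *What is then the best rate of convergence?*

In the Euclidean case, we show that every positive quality gives a polynomial improvement over $k^{-p}$, and we find the exact exponent. We then answer the same question for general norms.

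### 1.2. Related Work

With accurate Euclidean steps, the optimal rate is $k^{-(3p+1)/2}$. Lower bounds are due to Arjevani et al. (2019) and Nesterov (2021). Matching methods were given by Kovalev & Gasnikov (2022) and Carmon et al. (2022). They build on Monteiro & Svaiter (2013), whose scheme tolerates a constant relative error in the proximal step but follows it by an exact gradient step.

Non-Euclidean acceleration relies on an explicit prox-function (Nemirovskii & Nesterov, 1985; Contreras et al., 2025). So does the primal accelerated Newton method of Doikov (2026), whose inner tolerances tend to zero. The existence of good prox-functions is governed by martingale type (Srebro et al., 2011), but existence does not give a way to compute them.

Inexact preconditioning of conjugate gradients was analyzed by Golub & Ye (1999). Knyazev & Lashuk (2007) showed that a variable preconditioner can reduce that method to the speed of steepest descent. In a known Euclidean norm, errors can be measured and fed back (Lu et al., 2020). Relative errors in the gradient itself form a different model (Vasin et al., 2025); here the derivatives are exact.

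We borrow several tools.

- Our outer scheme combines linear coupling (Allen-Zhu & Orecchia, 2017) with the damping of Carmon et al. (2022).
- Fractional integration is a classical way to keep a phase margin (Bode, 1945). Lessard et al. (2016) applied robust control to optimization methods.
- The betting argument in Appendix E follows Orabona & Pál (2016).
- Power bounds for basic sequences go back to Gurarii & Gurarii (1971) and James (1972b).
- Our hard functions adapt those of Nesterov (2021) and Guzmán & Nemirovski (2015). The hard Euclidean norm uses the argument of Helson & Szegő (1960).

### 1.3. Contributions

All results concern smooth unconstrained convex problems, and $k$ counts calls of the subsolver.

- For Euclidean norms, we obtain the rate $O(k^{-\nu})$ with $\nu=p+\frac{p+1}{\pi}\arcsin\theta$ (Theorem 2). The method applies the subsolver to a fractional sum of gradients, and then takes a fractional sum of the answers.
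- This rate is optimal up to a constant factor for linear-span methods in dimension $2k$ (Theorem 3).
- For general families of norms, we prove upper and lower bounds in terms of one geometric exponent (Theorem 4). They match up to an arbitrarily small power of $k$, except possibly for countably many $\theta$.
- Polynomial acceleration by linear-span methods for every $\theta$ characterizes superreflexive spaces (Theorem 5).

The black-box assumption is essential for the lower bounds. If the operator defining a Euclidean norm can be applied to vectors, iterative refinement improves $\theta$ at the price of further calls. Also, for nonlinear models our accuracy condition involves the model gradient, and not only its value.

### 1.4. Contents

Section 2 fixes notation. Section 3 defines the inexact steps and the class of methods. Section 4 presents the accelerated scheme and the main theorems. Their proofs are in the supplementary material.

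## 2. Notation

Let $\mathbb E$ be a finite-dimensional real space with an arbitrary norm $\|\cdot\|$. Its dual $\mathbb E^*$ has the norm $\|\cdot\|_*$, and multilinear forms carry the induced norm. We minimize a convex function $f:\mathbb E\to\mathbb R$, starting from $x_0$.

**Assumption 1.** The function $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. For some integer $p\ge1$,
$$\|D^pf(x)-D^pf(y)\|\le L_p\|x-y\|,\qquad x,y\in\mathbb E .$$

The positive numbers $L_p$ and $R$ are known. We write $f^*=f(x^*)$.

## 3. Inexact Tensor Methods

### 3.1. Steps of Fixed Quality

Put $m_x(h)=\sum_{j=1}^p\frac1{j!}D^jf(x)[h]^j$. By Taylor's formula,
$$\|\nabla f(x+h)-\nabla m_x(h)\|_*\le \tfrac{L_p}{p!}\|h\|^p. \tag{1}$$

**Definition 1.** Let $m$ be a polynomial of degree at most $p$, and let $H>0$. A vector $h$ is a *$\theta$-step* for $(m,H)$ if, for some $r\ge0$,
$$\boxed{-\langle\nabla m(h),h\rangle=Hr^{p+1},\qquad \|h\|\le r,\qquad \theta\|\nabla m(h)\|_*\le Hr^p.} \tag{2}$$

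The subsolver may return any $\theta$-step. The first equation determines $r$ without using the norm. For $\theta=1$, condition (2) says that $h$ is a stationary point of $m+\frac H{p+1}\|\cdot\|^{p+1}$.

For a linear model $m=-\langle s,\cdot\rangle$, the vector $d(s)=h/r$ satisfies
$$\|d(s)\|\le1,\qquad \langle s,d(s)\rangle\ge\theta\|s\|_* . \tag{3}$$
We set $d(0)=0$. Conversely, any direction satisfying (3) gives a $\theta$-step after rescaling. A unit vector satisfies (3) exactly when its ray achieves at least the fraction $\theta^{(p+1)/p}$ of the best decrease of the regularized model. So for linear models, $\theta$ measures the relative residual in function value.

**Lemma 1.** Let $H=2L_p/p!$ and $T(x)=x+h$, where $h$ is a $\theta$-step for $(m_x,H)$. Then
$$\langle\nabla f(T(x)),x-T(x)\rangle\ge\tfrac H2r^{p+1},\qquad \|\nabla f(T(x))\|_*\le\tfrac{3H}{2\theta}r^p. \tag{4}$$

**Proof.** By (1), $\nabla f(T(x))$ differs from $\nabla m_x(h)$ by at most $\frac H2r^p$. Now apply (2). ∎

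### 3.2. Span Methods

**Definition 2.** At its $i$th call, a *span method* chooses a point $y_i\in x_0+\operatorname{span}\{h_1,\dots,h_{i-1}\}$. It then chooses $H>0$ and a polynomial $m$ of degree at most $p$ whose gradient takes values in
$$W_i=\operatorname{span}\{\nabla m_{y_j}(h):\ j\le i,\ h\in\mathbb E\}.$$
It receives a $\theta$-step $h_i$ for $(m,H)$. Its output after $k$ calls is a point $\hat x_k\in x_0+\operatorname{span}\{h_1,\dots,h_k\}$.

The coefficients may be chosen in any way, even with full knowledge of $f$ and of the norm. The class allows averaging, momentum, exact subspace minimization and arbitrary linear aggregation of gradients. It contains the methods below, if we count each extra gradient evaluation as a call.

## 4. Acceleration

### 4.1. General Scheme

We replace the prox-function by the following object.

**Definition 3.** An *aggregator* of length $N$ is a rule which, for $k=1,\dots,N$, outputs $u_k\in\mathbb E$ and then receives $s_k\in\mathbb E^*$ with $\|s_k\|_*\le1$. It has *defect* $\gamma$ if, for all inputs and all answers of the subsolver,
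$$\sum_{k=1}^N\langle s_k,u_k\rangle+\Big\|\sum_{k=1}^Ns_k\Big\|_*\le\gamma N. \tag{5}$$

Fix an integer $b\ge2$. Suppose that for each power $N\ge4$ of $b$ we have an aggregator with defect $\gamma_N=C_0N^{-\beta}$ that makes at most $C_0N$ calls.

> **Algorithm 1. Accelerated scheme**
>
> **Initialization.** Set $H=2L_p/p!$, $\hat x=T(x_0)$ and $\varepsilon=\frac H2(3R/\theta)^{p+1}$.
>
> **Repeat:**
>
> 1. Halve $\varepsilon$. Take the least admissible $N$ with $\varepsilon\ge\frac H8(24\gamma_NR/\theta)^{p+1}N^{-p}$.
> 2. Set $\tau=4/N$, $\bar r=(2\tau\varepsilon/H)^{1/(p+1)}$, $G=\frac{3H}{2\theta}\bar r^p$ and $x_1=\hat x$. Start a new aggregator.
> 3. For $k=1,\dots,N$:
>    - Set $y_k=(1-\tau)x_k+\tau(x_0+Ru_k)$.
>    - Compute $T_k=T(y_k)$, with radius $r_k$ from (2).
>    - Set $t_k=(\bar r/\max\{\bar r,r_k\})^p$ and $x_{k+1}=(1-t_k)x_k+t_kT_k$.
>    - Pass $s_k=t_k\nabla f(T_k)/G$ to the aggregator.
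> 4. Let $\hat x$ be the best of $x_1,\dots,x_{N+1}$.

**Theorem 1.** Let Assumption 1 hold, and let $\nu=p+(p+1)\beta>0$. After $k\ge1$ calls, Algorithm 1 satisfies
$$f(\hat x)-f^*\le C\,L_pR^{p+1}k^{-\nu},$$
where $C$ depends only on $p,\theta,b,\beta,C_0$.

### 4.2. Euclidean Norms

Let $\|x\|=\langle Bx,x\rangle^{1/2}$, where $B\succ0$ is not available to the method. Set
$$\boxed{\beta=\frac{\arcsin\theta}{\pi}\in(0,\tfrac12].} \tag{6}$$

> **Algorithm 2. Fractional aggregator**
>
> **Initialization.** Set $a_0=1$ and $a_j=(1-\frac1N)\frac{j-1+\beta}{j}\,a_{j-1}$ for $j\ge1$.
>
> **For** $k=1,\dots,N$:
>
> 1. Output $u_k=-\theta^{-1}N^{-\beta}\sum_{j=1}^{k-1}a_{k-1-j}w_j$.
> 2. Receive $s_k$ and form $S_k=\sum_{i=1}^ka_{k-i}s_i$.
> 3. Compute $d_k=d(S_k)$ and set $w_k=\langle S_k,d_k\rangle d_k$.

For $\theta=1$, the two sums of order $1/2$ compose to an ordinary discounted sum of gradients. For $\theta<1$, their order is lowered just enough to absorb the error of the subsolver.

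**Theorem 2.** For a Euclidean norm and any $\theta\in(0,1]$, Algorithm 2 has defect $7\theta^{-1}N^{-\beta}$. Hence, under Assumption 1, Algorithm 1 gives
$$f(\hat x)-f^*\le \frac{C_{p,\theta}\,L_pR^{p+1}}{k^{\,p+\frac{p+1}{\pi}\arcsin\theta}} .$$

This bound has the right order.

**Theorem 3.** Let $p\ge1$, $\theta\in(0,1]$ and $k\ge1$. There are a Euclidean space of dimension $2k$, a convex function satisfying Assumption 1, and a subsolver of quality $\theta$, such that every span method has
$$f(\hat x_k)-f^*\ge \frac{c_{p,\theta}\,L_pR^{p+1}}{k^{\,p+\frac{p+1}{\pi}\arcsin\theta}},\qquad c_{p,\theta}>0 .$$

Remark 1 in Appendix D removes the span condition for deterministic methods that do not know $B$ and submit Taylor models with arbitrary linear terms.

For example, first-order steps that secure half of the best model decrease give exactly the rate $k^{-3/2}$. The classical accelerated rate $k^{-(p+1)}$ is attainable exactly when $\theta\ge\sin\frac{\pi}{p+1}$. This requirement becomes weaker as the order grows.

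**Table 1.** Optimal rates of span methods for Euclidean norms.

| Quality $\theta$ | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
| $1/2$ | $k^{-4/3}$ | $k^{-5/2}$ | $k^{-11/3}$ |
| $1/\sqrt2$ | $k^{-3/2}$ | $k^{-11/4}$ | $k^{-4}$ |
| $1$ | $k^{-2}$ | $k^{-7/2}$ | $k^{-5}$ |

Suppose also that $f(x)-f^*\ge\mu\|x-x^*\|^{p+1}$ with a known $\mu>0$. A bound $\Delta$ on the residual then gives the radius $R=(\Delta/\mu)^{1/(p+1)}$. So a restart halves $\Delta$ in $O(1+(L_p/\mu)^{1/\nu})$ calls.

### 4.3. Arbitrary Norms

**Definition 4.** A sequence $g_1,\dots,g_n\in\mathbb E^*$ is *$\theta$-basic* if, for all $l\le n$ and all real $c_i$,
$$\Big\|\sum_{i\le n}c_ig_i\Big\|_*\ge\theta\Big\|\sum_{i\le l}c_ig_i\Big\|_* .$$

Let $\mathcal X$ be a family of finite-dimensional normed spaces of unbounded dimension. For $\theta\in(0,1)$, let $\Gamma_N(\theta)$ be the supremum of $\|\sum_i g_i\|_*$ over all $\theta$-basic sequences of length at most $N$ in the dual unit balls of these spaces.

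Subsequences, rescalings and sums of consecutive blocks preserve Definition 4. Hence $\Gamma_{MN}\le\Gamma_M\Gamma_N$. Since $\Gamma_N$ is nondecreasing, Fekete's lemma allows us to define
$$\boxed{1-\beta_{\mathcal X}(\theta)=\lim_{N\to\infty}\frac{\ln\Gamma_N(\theta)}{\ln N}=\inf_{N\ge2}\frac{\ln\Gamma_N(\theta)}{\ln N}.} \tag{7}$$

By Dvoretzky's theorem (1961), every space of sufficiently large dimension has an almost Euclidean subspace of dimension $N$. Thus $\sqrt N\le\Gamma_N\le N$, and $0\le\beta_{\mathcal X}\le\frac12$. Put
$$\nu_{\mathcal X}(\theta)=p+(p+1)\beta_{\mathcal X}(\theta).$$

**Theorem 4.** Fix $p\ge1$ and $\eta>0$.

**(a)** Let $0<\theta'<\theta\le1$. There is one span method which, for every space in $\mathcal X$, every convex function satisfying Assumption 1 and every subsolver of quality $\theta$, gives
$$f(\hat x_k)-f^*\le C\,L_pR^{p+1}k^{-\nu_{\mathcal X}(\theta')+\eta}.$$

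**(b)** Let $0<\theta<1$. For every sufficiently large $k$, there are a space in $\mathcal X$, such a function and such a subsolver, for which every span method has
$$f(\hat x_k)-f^*\ge c\,L_pR^{p+1}k^{-\nu_{\mathcal X}(\theta)-\eta}.$$

The positive constants depend only on $p$, $\eta$, $\mathcal X$ and the quality parameters.

The function $\nu_{\mathcal X}$ is nondecreasing, so it has at most countably many discontinuities. At every other $\theta$, it is the optimal exponent. The constant in (a) is very large, and we do not propose that method for practical use.

A Banach space $X$ is *superreflexive* if every Banach space finitely representable in $X$ is reflexive.

**Theorem 5.** Let $\mathcal X$ consist of the finite-dimensional subspaces of an infinite-dimensional Banach space $X$. Then $\nu_{\mathcal X}(\theta)>p$ for all $\theta\in(0,1)$ if and only if $X$ is superreflexive.

The given norm need not be smooth or strictly convex, and the method never constructs a better one.

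Both of our aggregators apply the subsolver to combinations of gradients. Minimizing over all previous steps is no substitute for this, even with exact steps.

**Example 1.** Let $1<q<\infty$ and $q\ne2$. Consider the method that alternates an exact tensor step with exact minimization over $x_0$ plus the span of all steps so far. On the spaces $\ell_q^n$, it has no dimension-free rate $O(L_pR^{p+1}k^{-p-\eta})$ with $\eta>0$. The proof is in Appendix G.

We leave open the value of $\beta_{\mathcal X}(\theta)$ for $\ell_q$ spaces, and the extension to composite objectives.

---

# Supplementary Material

## A. Auxiliary Results

Let $N\ge2$, $\rho=1-1/N$ and $\zeta=1-\rho z$. The symbol $\int$ denotes the mean over the circle $|z|=1$. On this circle,
$$\operatorname{Re}\zeta\ge1/N,\qquad|\zeta|\le2,\qquad|1-z|\le|\zeta|+1/N\le2|\zeta|. \tag{8}$$
Powers of $\zeta$ use the principal branch.

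**Lemma 2.** Let $s_1,\dots,s_N$ belong to a Euclidean space, and put $\hat s(z)=\sum_j s_jz^j$. For $0\le\kappa\le2$,
$$\int|\zeta|^{-\kappa}\|\hat s\|^2\ge\tfrac13N^{\kappa-1}\Big\|\sum_js_j\Big\|^2.$$

**Proof.** Since $N|\zeta|\ge1$, it suffices to treat $\kappa=2$. Write $\hat s/\zeta=\sum_{j\ge1}U_jz^j$. Then $s_j=U_j-\rho U_{j-1}$ with $U_0=0$, so
$$\sum_js_j=U_N+\frac1N\sum_{j<N}U_j,\qquad \sum_{j\ge N}\|U_j\|^2=\frac{\|U_N\|^2}{1-\rho^2}\ge\frac N2\|U_N\|^2 .$$
The Cauchy–Schwarz inequality gives $\|\sum_js_j\|^2\le\frac3N\sum_j\|U_j\|^2$. Now apply Parseval's identity. ∎

Given $g_1,\dots,g_n\in\mathbb E^*$, put
$$V_i=\{x:\langle g_j,x\rangle=0\text{ for all }j>i\}.$$
We call $f$ a *chain function* if, for every $i\le n$ and $y\in V_{i-1}$, the map $\nabla m_y$ takes values in $\operatorname{span}\{g_1,\dots,g_i\}$.

**Lemma 3.** Let $g_1,\dots,g_n$ be $\theta$-basic, let $f$ be a chain function, and let $x_0=0$. There is a subsolver of quality $\theta$ for which every span method has $\hat x_k\in V_k$ for all $k\le n$.

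**Proof.** Suppose that $h_1,\dots,h_{i-1}\in V_{i-1}$. Then $W_i\subseteq\operatorname{span}\{g_1,\dots,g_i\}$. Given the query $(m,H)$, put $H'=H\theta^{-(p+1)}$. Let $h$ minimize the coercive function $m+\frac{H'}{p+1}\|\cdot\|^{p+1}$. The optimality condition gives
$$-\langle\nabla m(h),h\rangle=H'\|h\|^{p+1},\qquad\|\nabla m(h)\|_*=H'\|h\|^p .$$

By Definition 4, the functional $\sum_jc_jg_j\mapsto\sum_{j\le i}c_j\langle g_j,h\rangle$ is well defined and has norm at most $\|h\|/\theta$. By the Hahn–Banach theorem, it is represented by a vector $h_i\in V_i$ with $\|h_i\|\le\|h\|/\theta$.

The vectors $h_i$ and $h$ agree on $W_i$. Hence $\nabla m(h_i)=\nabla m(h)$, and $h_i$ satisfies (2) with $r=\|h\|/\theta$. The subsolver returns $h_i$. ∎

## B. Proof of Theorem 1

By convexity and (4),
$$0\le f(T(x_0))-f^*\le\tfrac{3H}{2\theta}r^pR-\tfrac H2r^{p+1}.$$
Thus $r\le3R/\theta$, and the residual is at most $\varepsilon_0=\frac H2(3R/\theta)^{p+1}$.

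Consider one stage, and put $\Delta_k=f(x_k)-f^*$. We assume $\Delta_1\le2\varepsilon$ and show that $\min_k\Delta_k\le\varepsilon$. By (4), $\|s_k\|_*\le1$, so (5) applies.

Write the gradient inequality at $T_k$ for the points $x_k$ and $x^*$, with weights $1-\tau$ and $\tau$. Together with (4), it gives
$$f(T_k)-f^*\le(1-\tau)\Delta_k-\tfrac H2r_k^{p+1}+\tau\langle\nabla f(T_k),x_0-x^*+Ru_k\rangle .$$
By convexity along the segment $[x_k,T_k]$,
$$\Delta_{k+1}\le\Delta_k-t_k\big(\tau\Delta_k+\tfrac H2r_k^{p+1}\big)+\tau G\langle s_k,x_0-x^*+Ru_k\rangle . \tag{9}$$

Suppose that $\Delta_k>\varepsilon$ for all $k\le N+1$. If $t_k=1$, then $t_k\tau\Delta_k\ge\tau\varepsilon$. If $t_k<1$, then
$$t_k\tfrac H2r_k^{p+1}=\tfrac H2\bar r^pr_k\ge\tfrac H2\bar r^{p+1}=\tau\varepsilon .$$
Summing (9), and using (5) and $\tau N=4$, we get
$$\Delta_{N+1}\le2\varepsilon-4\varepsilon+4GR\gamma_N .$$
We have $\varepsilon=\frac{HN}8\bar r^{p+1}$, so the choice of $N$ means that $\bar r\ge24\gamma_NR/(\theta N)$. This is equivalent to $2GR\gamma_N\le\varepsilon$. Hence $\Delta_{N+1}\le0$, a contradiction.

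Therefore stage $i$ ends with residual at most $2^{-i}\varepsilon_0$. Its length is $O(2^{i/\nu})$, so the first $i$ stages use $O(2^{i/\nu})$ calls in total. ∎

## C. Proof of Theorem 2

In this proof we identify $\mathbb E^*$ with $\mathbb E$ through $B$. Put $\sigma=\sqrt{1-\theta^2}=\cos\pi\beta$. By (3),
$$\|S_j-w_j\|^2\le\|S_j\|^2-\langle S_j,d_j\rangle^2\le\sigma^2\|S_j\|^2. \tag{10}$$

Extend $s_k$ by zero outside $\{1,\dots,N\}$. For all $j\in\mathbb Z$, define
$$S_j=\sum_{i\le j}a_{j-i}s_i,\qquad S_j'=\sum_{k>j}a_{k-1-j}s_k .$$
Changing the order of summation gives
$$\sum_k\langle s_k,u_k\rangle=-\theta^{-1}N^{-\beta}\Phi,\qquad\Phi=\sum_{j=1}^{N-1}\langle S_j',w_j\rangle .$$
Outside the range $1\le j<N$, one of $S_j$ and $S_j'$ vanishes. So (10) yields
$$\Phi\ge\sum_{j\in\mathbb Z}\Big(\langle S_j,S_j'\rangle-\frac\sigma2\|S_j\|^2-\frac\sigma2\|S_j'\|^2\Big).$$

We have $\sum_ja_jz^j=\zeta^{-\beta}$. Hence the generating functions of $S$ and $S'$ on the circle are $\zeta^{-\beta}\hat s$ and $\overline{z\zeta^{-\beta}}\,\hat s$. By Parseval's identity,
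$$\Phi\ge\int\Big(\operatorname{Re}(z\zeta^{-2\beta})-\sigma|\zeta|^{-2\beta}\Big)\|\hat s\|^2. \tag{11}$$

We now bound the multiplier in (11). By (8), removing the factor $z$ changes it by at most $2|\zeta|^{1-2\beta}\le4$. Let $\psi=|\arg\zeta|<\pi/2$. Concavity of the cosine on $[0,\pi/2]$ gives
$$\cos(2\beta\psi)-\sigma\ge(1-\sigma)\Big(1-\frac{2\psi}\pi\Big)\ge\frac{\theta^2}{\pi}\cos\psi\ge\frac{\theta^2}{\pi N|\zeta|}.$$
Here we used $1-\sigma\ge\theta^2/2$, then $\pi/2-\psi\ge\cos\psi$, and then (8). So the multiplier is at least $\frac{\theta^2}{\pi N}|\zeta|^{-1-2\beta}-4$.

Put $Y=\|\sum_ks_k\|$. Since $\int\|\hat s\|^2\le N$, Lemma 2 with $\kappa=1+2\beta$ gives
$$\Phi\ge\tfrac{\theta^2}{10}N^{2\beta-1}Y^2-4N .$$
Consequently,
$$\sum_k\langle s_k,u_k\rangle+Y\le Y-\tfrac{\theta}{10}N^{\beta-1}Y^2+\tfrac4\theta N^{1-\beta}\le\tfrac7\theta N^{1-\beta}.$$
The rate follows from Theorem 1. ∎

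## D. Proof of Theorem 3

**The norm.** Let $N=2k$ and $\kappa=1-2\beta\in[0,1)$, with $\beta$ from (6). Let $\mathbb E^*$ be the real span of the monomials $g_j=z^j$, $1\le j\le N$, with
$$\|g\|_*^2=\int|g|^2|\zeta|^{-\kappa}.$$

We first show that this sequence is $\theta$-basic. Take $u\in\operatorname{span}\{g_j:j\le l\}$ and $v\in\operatorname{span}\{g_j:j>l\}$. On the circle, $v\bar u$ contains only positive powers of $z$. Since $\zeta^{-\kappa}$ is analytic in the closed disc, $\int v\bar u\,\zeta^{-\kappa}=0$.

Next, $|\arg\zeta^{-\kappa}|\le\kappa\pi/2$ and $\cos(\kappa\pi/2)=\theta$. Therefore
$$\big||\zeta|^{-\kappa}-\theta\zeta^{-\kappa}\big|\le\sqrt{1-\theta^2}\,|\zeta|^{-\kappa}.$$
These two facts and the Cauchy–Schwarz inequality give
$$\Big|\int v\bar u\,|\zeta|^{-\kappa}\Big|\le\sqrt{1-\theta^2}\,\|u\|_*\|v\|_* .$$
It follows that $\|u+v\|_*\ge\theta\|u\|_*$, as required. Combining this with Lemma 2, we obtain for every $l$
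$$\Big|\sum_{j\le l}c_j\Big|\le\frac{\sqrt3N^\beta}{\theta}\Big\|\sum_{j\le N}c_jg_j\Big\|_* . \tag{12}$$

**The function.** Put $g_{N+1}=0$ and $(Ax)_j=\langle g_j-g_{j+1},x\rangle$. Let $x_0=0$ and
$$f(x)=\sum_{j=1}^N\Big(\frac{|(Ax)_j|^{p+1}}{p+1}-(Ax)_j\Big).$$
The linear part equals $-\langle g_1,x\rangle$. At a point of $V_{i-1}$, the power terms with $j\ge i$ vanish together with their first $p$ derivatives. So $f$ is a chain function.

By (8), we have $|1-z|^2|\zeta|^{-\kappa}\le16$ and $\|g_N\|_*^2\le2\int|1-z|^{-\kappa}<\infty$. Thus
$$\Big\|\sum_{j=1}^Nc_j(g_j-g_{j+1})\Big\|_*\le C_\theta\|c\|_2,$$
with $C_\theta$ independent of $N$. By duality, $\|Ax\|_2\le C_\theta\|x\|$. The $p$th derivative of $|t|^{p+1}/(p+1)$ is $p!$-Lipschitz. By Hölder's inequality, we may take $L_p=p!\,C_\theta^{p+1}$.

**The gap.** The minimizer has $(Ax^*)_j=1$ for all $j$, and $f^*=-\frac p{p+1}N$. Since
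$$\Big\langle\sum_jc_jg_j,x^*\Big\rangle=\sum_{l=1}^N\sum_{j\le l}c_j,$$
inequality (12) allows us to take $R=\sqrt3N^{1+\beta}/\theta$.

On $V_k$ we have $f\ge-\frac p{p+1}k$. By Lemma 3,
$$f(\hat x_k)-f^*\ge k/2\ge c_{p,\theta}L_pR^{p+1}k^{-p-(p+1)\beta}. \qquad∎$$

**Remark 1.** The same bound holds in $\mathbb R^{4k+1}$ for every deterministic method of the following kind. It does not know $B$. At call $i$ it chooses any point $y_i$ and sees $f(y_i)$ and $m_{y_i}$. It then submits a multiple of $m_{y_i}$ plus any linear form $s_i$.

To prove this, use the standard dot product to choose orthonormal vectors $e_1,\dots,e_N$ during the run. Take $e_i$ orthogonal to all $y_j$ with $j\le i$ and all $s_j$ with $j<i$. The output counts as $y_{k+1}$. Let $g_i$ act as the dot product with $e_i$. Take the Euclidean direct sum of the norm above and the standard norm on the complement.

At call $i$, the minimizer $h$ in Lemma 3 is a combination of $e_1,\dots,e_N$ and $s_i$. Its coefficients can be chosen independently of the vectors $e_j$ with $j>i$. Deleting the components along these vectors gives a valid answer $h_i$. Thus all answers are consistent with the later choices, and the output lies in $V_k$.

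## E. Proof of Theorem 4

### E.1. Upper Bound

**The aggregator.** Fix an integer $b\ge2$ and put $Q=\lceil6b^2/(\theta-\theta')\rceil$. For $N=b^J$, arrange $\{1,\dots,N\}$ in a $b$-ary tree of consecutive blocks. Blocks of level $j$ have length $b^j$. Write $S_I=\sum_{k\in I}s_k$.

Consider a block whose children have sums $S_1,\dots,S_b$. When child $i<b$ ends, compute $d(\sum_{l\le i}c_lS_l)$ for all integer vectors $c$ with $|c_l|\le Q$. Assign each of these directions, and its negative, to every later child of the same block. The number of calls and the number $P$ of assignments $(I,d)$ are known in advance. Both are $O(N)$ for fixed $b$ and $Q$.

Give each assignment a capital $\omega_{I,d}$, initially $1/P$, and put $\lambda_I=1/(2\sqrt{|I|})$. At time $k$, output
$$u_k=-\sum_{(I,d):\,k\in I}\lambda_I\,\omega_{I,d}\,d .$$
After receiving $s_k$, multiply each capital in this sum by $1+\lambda_I\langle s_k,d\rangle$. All capitals stay positive, and their final values satisfy
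$$\sum_k\langle s_k,u_k\rangle=1-\sum_{(I,d)}\omega_{I,d}. \tag{13}$$

**Near orthogonality.** If some final capital is at least $N$, then (13) shows that the left side of (5) is at most $1$. Suppose that all final capitals are smaller.

Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, we have
$$\omega_{I,d}\ge P^{-1}\exp\big(\lambda_I\langle S_I,d\rangle-\tfrac14\big).$$
Both signs of $d$ were assigned. Hence every assignment satisfies
$$|\langle S_I,d\rangle|\le\Lambda\sqrt{|I|},\qquad\Lambda=2\ln(PN)+1. \tag{14}$$

**Induction over the tree.** Put $\chi=\Gamma_b(\theta')+1\ge\sqrt b$. We claim that every block of level $j$ has
$$\|S_I\|_*\le K_j:=Q\Lambda\chi^j .$$
This is clear for $j=0$. Let $S_1,\dots,S_b$ be the sums over siblings of level $j$, and write $K=K_j$. For these blocks, the bound in (14) is at most $K/Q$.

Call an index $l$ *large* if $\|S_l\|_*\ge K/b$. Take a real vector $c$ supported on large indices, with $\|c\|_\infty=1$. Put $Z_i=\sum_{l\le i}c_lS_l$ and $Z=\max_i\|Z_i\|_*$. One of the differences $Z_i-Z_{i-1}$ has norm at least $K/b$, so $Z\ge K/(2b)$.

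Fix $i<b$, and round $c_1,\dots,c_i$ to multiples of $1/Q$. This gives a vector $\tilde Z_i$ with $\|\tilde Z_i-Z_i\|_*\le bK/Q$. The direction $d=d(Q\tilde Z_i)$ was assigned to all later siblings. By (3) and (14),
$$\|Z_b\|_*\ge\langle Z_b,d\rangle\ge\theta\|\tilde Z_i\|_*-\frac{2bK}Q\ge\theta\|Z_i\|_*-\frac{3bK}Q .$$
The resulting inequality also holds trivially for $i=b$. Hence
$$\|Z_b\|_*\ge(\theta-6b^2/Q)Z\ge\theta'Z .$$

So the large sums form a $\theta'$-basic sequence, and their total has norm at most $\Gamma_b(\theta')K$. The other sums contribute at most $K$. This proves the claim.

By (13), the left side of (5) is at most
$$1+K_J=O\big(N^{\log_b\chi}\ln N\big).$$
By (7), $\log_b\chi\to1-\beta_{\mathcal X}(\theta')$ as $b\to\infty$. Choose $b$ large enough and apply Theorem 1. ∎

### E.2. Lower Bound

**The vectors.** Write $\beta=\beta_{\mathcal X}(\theta)$. Fix $\delta>0$, and let $n=k+1$ and $N=\lceil n^{1+\delta}\rceil$. By (7), $\Gamma_N\ge N^{1-\beta}$. For large $n$ we also have $\Gamma_n<\frac14N^{1-\beta}$.

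Choose a $\theta$-basic sequence of length at most $N$ in a dual unit ball, and a unit vector $e$, such that
$$\sum_i\langle g_i,e\rangle\ge\tfrac34N^{1-\beta}.$$
Put $\gamma=\frac12N^{-\beta}$. The terms smaller than $\gamma$ contribute at most $\frac12N^{1-\beta}$. Any set of at most $n$ terms contributes at most $\Gamma_n$. So more than $n$ terms are at least $\gamma$.

Selecting $n$ of them and scaling them down, we obtain a $\theta$-basic sequence with
$$\|g_i\|_*\le1,\qquad\langle g_i,e\rangle=\gamma,\qquad 1\le i\le n. \tag{15}$$

**A local smoothing of the maximum.** Fix an integer $\ell\ge p+2$. For $v\in\mathbb R^{n+1}$, let $F(v)$ be the unique solution $t$ of
$$\sum_{i=0}^n(v_i-t)_+^\ell=1. \tag{16}$$
Replacing the equality by "$\le$" describes the epigraph of $F$, so $F$ is convex. Also $F(v)\ge\max_iv_i-1$. By the implicit function theorem, $F\in C^{p+1}$.

To bound its derivatives, put $z_i=(v_i-t)_+\in[0,1]$. By (16) and Hölder's inequality,
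$$1\le\sum_iz_i^{\ell-a}\le(n+1)^{a/\ell},\qquad1\le a\le p+1 .$$
Differentiate (16) along a direction $v'$ with $\|v'\|_\infty\le1$. The first derivative gives $|t'|\le1$.

For $2\le j\le p+1$, the $j$th derivative expresses $t^{(j)}\sum_iz_i^{\ell-1}$ as a linear combination of sums $\sum_iz_i^{\ell-a}\Pi_i$ with $a\le j$. Here $\Pi_i$ is a product of $a$ factors taken from $v_i'-t',t'',\dots,t^{(j-1)}$. The number of such sums and their coefficients depend only on $j$ and $\ell$. By induction and polarization,
$$\|D^{p+1}F\|\le C_{p,\ell}\,n^{c_p/\ell} \tag{17}$$
with respect to the $\ell_\infty$ norm, where $c_p$ depends only on $p$.

**The function.** Let $x_0=0$ and
$$f(x)=F\big(-4n,\ \langle g_1,x\rangle-2,\ \dots,\ \langle g_n,x\rangle-2n\big). \tag{18}$$
By (15), we may take $L_p$ equal to the bound in (17).

If $y\in V_{i-1}$, then $f(y)\ge-2i-1$, while all arguments with index $j>i$ are at most $-2i-2$. Those arguments do not contribute to (16) near $y$. So $f$ is a chain function, and $f\ge-2n-1$ on $V_k$.

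On the whole space, $f\ge-4n-1$, with equality at $x^*=-4ne/\gamma$. Thus we may take $R=4n/\gamma$. Every $x\in V_k$ then satisfies
$$f(x)-f^*\ge2n\ge c_{p,\ell}\,L_pR^{p+1}\gamma^{p+1}n^{-p-c_p/\ell}. \tag{19}$$
Apply Lemma 3, with $\delta$ small enough and $\ell$ large enough. ∎

## F. Proof of Theorem 5

We use three published results.

1. A Banach space is superreflexive if and only if its dual is (James, 1972a).
2. A superreflexive space has an equivalent uniformly convex norm (Enflo, 1972).
3. A nonreflexive Banach space contains a bounded basic sequence on which some continuous linear functional is bounded below by a positive constant (Pełczyński, 1962).

Let $X$ be superreflexive. The dual of each $\mathbb E\in\mathcal X$ is a quotient of $X^*$, and quotients inherit uniform convexity. By results 1 and 2, these duals carry norms $|\cdot|$ with a common modulus of convexity, uniformly equivalent to $\|\cdot\|_*$. A $\theta$-basic sequence is therefore $\tilde\theta$-basic for $|\cdot|$, with a fixed $\tilde\theta>0$.

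Let $(u,v)$ be a $\tilde\theta$-basic pair with $|u|,|v|\le1$. Either $|u|\le\frac12$ or $|u-v|\ge\tilde\theta/2$. In both cases $|u+v|\le2-c$, for a fixed $c>0$. Applying this to dyadic blocks gives $\Gamma_{2^j}(\theta)\le C(2-c)^j$. Hence $\beta_{\mathcal X}(\theta)>0$.

Conversely, suppose that $X$ is not superreflexive. By result 1, some nonreflexive space is finitely representable in $X^*$. By result 3, there are $\theta\in(0,1)$ and $c>0$ with the following property. For every $N$, the unit ball of $X^*$ contains a $\theta$-basic sequence of length $N$ whose sum has norm at least $cN$.

Choose a finite-dimensional subspace of $X$ on which every functional in the span of this sequence keeps at least half of its norm. Restriction to that subspace gives $\Gamma_N(\theta/2)\ge cN/2$. Thus $\beta_{\mathcal X}(\theta/2)=0$. ∎

## G. Proof of Example 1

The construction follows Opial's (1967) example in $L_q$. Put $q'=q/(q-1)$ and $n=k+1$. Let $\xi_1,\dots,\xi_n$ be independent random variables, equal to $2$ with probability $(1+2^{q'-1})^{-1}$ and to $-1$ otherwise. Then $|\xi_i|^{q'-2}\xi_i$ has mean zero. The mean of $\xi_i$ is nonzero, because $q'\ne2$.

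Let $\mathbb E$ be the space $L_q$ on this probability space. It is isometric to $\ell_q^{2^n}$. Put $g_i=\xi_i/\|\xi_i\|_{q'}$. The unique exact direction for $g_i$ is $d_i=|g_i|^{q'-2}g_i$. By independence, $\langle g_j,d_i\rangle=0$ for $j\ne i$. Moreover, (15) holds with one of the constant functions $e=\pm1$, and with $\gamma>0$ depending only on $q$.

Take the function (18). Suppose that the first $i-1$ steps span the same space as $d_1,\dots,d_{i-1}$. The minimum of $f$ on this space is $-2i-1$. At every minimizer, only the term with index $i$ is positive in (16). The other terms vanish there to order greater than $p$.

Hence the Taylor model at that point is $\langle g_i,\cdot\rangle$, and the next exact step is a nonzero multiple of $d_i$. By induction, the output after $k$ steps lies in $V_k$. Inequality (19), with $\ell$ arbitrarily large, proves the claim. ∎
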